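\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bfseries Equality in the Baillon-Haddad Theorem\\
and Extreme Proximity Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
By the Baillon-Haddad theorem, a nonexpansive gradient of a convex
function is firmly nonexpansive; it is in fact a proximity operator.
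We show that, for a twice continuously differentiable function on a
Euclidean space, the Baillon-Haddad inequality is attained at two
distinct points of every nonempty open set only if all the Hessians
share an eigenvector with eigenvalue $0$ or $1$. It follows that, on a
Euclidean space, the continuously differentiable extreme points of the
convex set of proximity operators fixing the origin are the orthogonal
projectors. Two examples mark the limits of this rigidity. On the plane,
there is a nonlinear extreme point which is differentiable everywhere.
On a separable infinite-dimensional Hilbert space, there are $C^\infty$
extreme points for which the inequality is strict at every pair of
distinct points, and they are dense for pointwise convergence.
\end{abstract}

\noindent
\textbf{2020 Mathematics Subject Classification:}\\
Primary 47H09, 26B25; Secondary 26B05, 35B53, 46A55, 47H05.

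\noindent
\textbf{Key Words:}\\
Baillon-Haddad theorem, eikonal equation, extreme point,
firmly nonexpansive operator, Liouville theorem, projector,
proximity operator, upcrossing.

\section{Introduction}

Let $\HH\neq\{0\}$ be a real Hilbert space, write $\scal{\cdot}{\cdot}$
for its scalar product, and put $q=\frac12\|\cdot\|^2$. An operator $T$
from a subset $C$ of $\HH$ to $\HH$ is firmly nonexpansive when
\begin{equation}
\label{e:BH}
(\forall x\in C)(\forall y\in C)\quad
\scal{x-y}{Tx-Ty}\geq\|Tx-Ty\|^2.
\end{equation}
Baillon and Haddad \cite{BH} discovered that every nonexpansive gradient
of a convex function on $\HH$ satisfies \eqref{e:BH}. Building on work
of Moreau \cite{Mor}, Bauschke and Combettes gave this result the
following form, in which we have scaled the Lipschitz constant to $1$.

\begin{theorem}
\label{t:BC}
\emph{\cite[Theorem~2.1]{BC}}
For a continuous convex function $f\colon\HH\to\RR$, the following
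properties are equivalent: $f$ has a nonexpansive Fr\'echet gradient;
$f$ has a firmly nonexpansive Fr\'echet gradient; $q-f$ is convex;
$h=f^*-q$ is convex and $\nabla f$ is its proximity operator.
\end{theorem}

For $C^2$ functions on open convex sets, they also derived
\eqref{e:BH} from the operator inequalities
\begin{equation}
\label{e:interval}
(\forall x\in C)\quad 0\preceq\nabla^2f(x)\preceq\Id;
\end{equation}
see \cite[Theorem~3.3]{BC}. The second order hypothesis in that theorem
was later removed \cite{PV,WW}, and related inequalities on open sets
were studied in \cite{Dro}.

We ask for which $f$ these conclusions leave no room for improvement.
The question has a local form: when is there no open set on which
\eqref{e:BH} or \eqref{e:interval} is strict? It also has a global form.
The set
\begin{equation}
\PP(\HH)=\big\{\nabla f \mid f\colon\HH\to\RR\ \text{is convex},\
\nabla f\ \text{is nonexpansive},\ \nabla f(0)=0\big\}
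\end{equation}
of proximity operators that fix the origin is convex \cite{Mor}.
If $T+S$ and $T-S$ lie in $\PP(\HH)$, then averaging their
inequalities \eqref{e:BH} produces the better inequality
\begin{equation}
\label{e:better}
(\forall x\in\HH)(\forall y\in\HH)\quad
\scal{x-y}{Tx-Ty}\geq\|Tx-Ty\|^2+\|Sx-Sy\|^2.
\end{equation}
The operators for which nothing can be gained in this way are the
extreme points of $\PP(\HH)$. Among linear operators these are the
orthogonal projectors. We want to know how regular a nonlinear one
can be.

Convex combinations of proximity operators and of projectors are
discussed in \cite{BBW,Com}. Extreme points have been studied for convex
functions \cite{Joh} and for Lipschitz functions \cite{Far}, and
nonsmooth functions whose Hessian is orthogonal almost everywhere are
constructed in \cite{DMP}. The closest precedent for the local question
is the cylinder theorem of Hartman and Nirenberg \cite{HN}, whose
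method covers the case when one and the same inequality in
\eqref{e:interval} is degenerate at all points. Here the degenerate side
may change from point to point. In terms of $g=2f-q$, we are dealing with
the equation
\begin{equation}
\label{e:eik}
\|\nabla^2g\|=1,
\end{equation}
where the norm is the operator norm. It is a second order counterpart of
the eikonal equation $\|\nabla g\|=1$. The $C^1$ solutions of the latter
on $\RR^n$ are affine (see \cite{CC}), whereas for $n\geq2$ it has
nonaffine almost everywhere solutions that are differentiable everywhere
\cite{DM}. We know of no earlier result of either kind for
\eqref{e:eik}.

In Section~\ref{sec:2} we settle the local question for $C^2$ functions
in finite dimension. This gives all $C^2$ solutions of \eqref{e:eik} on
$\RR^n$ and shows that the $C^1$ extreme points of $\PP(\RR^n)$ are
linear. The next two sections show that the hypotheses of this last
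statement are needed. In Section~\ref{sec:3} we construct a nonlinear
extreme point of $\PP(\RR^2)$ that is differentiable everywhere. In
Section~\ref{sec:4} we obtain nonlinear $C^\infty$ extreme points in
separable infinite-dimensional spaces.

{\bfseries Notation and background.}
Derivatives are taken in the Fr\'echet sense, and $DT$ is the derivative
of an operator $T$. The closed ball with center $x$ and radius $\rho$ is
$B(x;\rho)$, and $P_K$ is the projector onto a nonempty closed convex
set $K$. For $f\colon C\to\RR$ we put
$f^*(y)=\sup_{x\in C}(\scal{x}{y}-f(x))$. The fibers of an operator $T$
are the nonempty sets $T^{-1}(y)$. The convex analysis that we use can
be found in \cite{Book}.

\section{A rigidity theorem}
\label{sec:2}

Until the end of the proof of Theorem~\ref{t:rigid}, $\HH$ is
finite-dimensional, $C\subset\HH$ is nonempty, open, and convex, and
$f\colon C\to\RR$ is a convex $C^2$ function with a nonexpansive
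gradient. We write
\begin{equation}
T=\nabla f,\qquad A=\nabla^2f,\qquad h=f^*-q.
\end{equation}
Then \eqref{e:interval} holds, and $q-f$ satisfies the same hypotheses
as $f$. The function $h$ is lower semicontinuous, and it is finite on
$T(C)$ because $f^*(Tx)=\scal{x}{Tx}-f(x)$. For $x\in C$ and $y\in\HH$,
set
\begin{equation}
\label{e:Delta}
\Delta_x(y)=h(y)-h(Tx)-\scal{y-Tx}{x-Tx}.
\end{equation}
Two facts about the fibers of $T$ will be needed. The first is a convex
version of a classical lemma on developable hypersurfaces (see
\cite{HN}).

\begin{proposition}
\label{p:fiber}
Let $x$ and $x'$ be points of $C$ with $Tx=Tx'$. Then $T$ is constant on
$[x,x']$ and $x'-x\in\ker A(x)=\ker A(x')$.
\end{proposition}
\begin{proof}
After subtracting an affine function, we may assume that $x$ and $x'$
minimize $f$ and that $\min f=0$. Then $T$ vanishes on $[x,x']$, whence
$A(x)(x'-x)=0$. Take $u\in\ker A(x)$ and $t\in\left]0,1\right]$, and put
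$x_t=tx+(1-t)x'$. By convexity, $0\leq f(x_t+stu)\leq tf(x+su)=o(s^2)$
as $s\to0$. Hence $\scal{u}{A(x_t)u}=0$, i.e., $A(x_t)u=0$. Letting
$t\downarrow0$ gives $u\in\ker A(x')$. The reverse inclusion follows by
symmetry.
\end{proof}

\begin{proposition}
\label{p:Delta}
Let $x\in C$ and let $v\in\HH$ satisfy $x+v\in C$.
\begin{enumerate}
\item\label{p:Di}
$\Delta_x(T(x+u))=\frac12\scal{u}{A(x)u}-\frac12\|A(x)u\|^2+o(\|u\|^2)$
as $u\to0$.
\item\label{p:Dii}
$\Delta_x(Tx+v)\geq0$, with equality if $T(x+v)=Tx+v$.
\item\label{p:Diii}
If $\Delta_x(Tx+v)=0$, then $A(x')v=v$ for every $x'\in C$ such that
$Tx'=Tx$ and $x'+v\in C$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:Di}: We have
$\Delta_x(T(x+u))=f(x)-f(x+u)+\scal{u}{T(x+u)}-q(T(x+u)-Tx)$.
Now use Taylor's formula.

\ref{p:Dii}: Expanding \eqref{e:Delta} and writing
$q(v)-f(x+v)+f(x)+\scal{v}{Tx}$ as an integral, we find
\begin{multline}
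\label{e:split}
\Delta_x(Tx+v)=\big(f^*(Tx+v)+f(x+v)-\scal{x+v}{Tx+v}\big)\\
+\int_0^1(1-t)\scal{v}{v-A(x+tv)v}\,dt.
\end{multline}
The first term is nonnegative by the Fenchel-Young inequality, and the
integrand is nonnegative by \eqref{e:interval}. If $T(x+v)=Tx+v$, the
first term is zero and $\int_0^1\scal{v}{v-A(x+tv)v}\,dt=0$, so the
integrand is zero as well.

\ref{p:Diii}: The integrand in \eqref{e:split} vanishes, hence
$A(x)v=v$. Thus $v$ is orthogonal to $\ker A(x)$, which contains $x'-x$
by Proposition~\ref{p:fiber}. Therefore
$\Delta_{x'}(Tx'+v)=\Delta_x(Tx+v)-\scal{v}{x'-x}=0$, and
\eqref{e:split} at $x'$ yields $A(x')v=v$.
\end{proof}

The main result of this section says that infinitesimal equality in
\eqref{e:BH} at all points forces exact equality along entire chords.

\begin{theorem}
\label{t:rigid}
Let $\HH$ be finite-dimensional, let $C\subset\HH$ be nonempty, open,
and convex, and let $f\colon C\to\RR$ be a convex $C^2$ function such
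that $T=\nabla f$ is nonexpansive. The following statements are
equivalent.
\begin{enumerate}
\item\label{t:ri}
Every nonempty open subset of $C$ contains two distinct points at which
\eqref{e:BH} is an equality.
\item\label{t:rii}
For almost every $x\in C$, $0$ or $1$ is an eigenvalue of
$\nabla^2f(x)$.
\item\label{t:riii}
For every nonempty open convex set $C'\subset C$, there is a line $L$
meeting $C'$ such that $T$ or $\Id-T$ is constant on $L\cap C'$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:ri}$\Rightarrow$\ref{t:rii}: Put $N=2T-\Id$. Equality in
\eqref{e:BH} means that $\|Nx-Ny\|=\|x-y\|$. If neither $0$ nor $1$ is
an eigenvalue of $A(x)$, then $\|DN(x)\|<1$. So $N$ is a strict
contraction on a ball around $x$, and \ref{t:ri} fails.

\ref{t:rii}$\Rightarrow$\ref{t:riii}: We may assume that $C'=C$. By
continuity, the property in \ref{t:rii} holds at every point of $C$.
It is enough to find, possibly after replacing $f$ by $q-f$, a point
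$x_0\in C$ and an integer $r<\dim\HH$ such that
\begin{equation}
\label{e:goal}
\rank A=r\quad\text{on a neighborhood of the fiber}\quad T^{-1}(Tx_0).
\end{equation}
Indeed, by the constant rank theorem, this fiber is then a submanifold
of dimension $\dim\HH-r\geq1$. By Proposition~\ref{p:fiber}, it lies in
$x_0+\ker A(x_0)$, which has the same dimension. Hence it is open and
closed in the convex set $C\cap(x_0+\ker A(x_0))$, and so it equals that
set.

Let $U=\{x\in C\mid\|A(x)\|<1\}$. If $U=\varnothing$, we replace $f$ by
$q-f$, which makes $A$ singular everywhere. The set where $\rank A$ is
maximal is open and, by Proposition~\ref{p:fiber}, it is a union of
fibers. Any of its points satisfies \eqref{e:goal}.

Assume from now on that $U\neq\varnothing$. Let $r$ be the maximum of
$\rank A$ on $U$. Then $r<\dim\HH$, and
$W=\{x\in U\mid\rank A(x)=r\}$ is open. Fix $x_0\in W$. By the constant
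rank theorem, $x_0$ has an open neighborhood $O\subset W$ such that
$M=T(O)$ is an embedded $C^1$ submanifold of dimension $r$ and
$T\colon O\to M$ is a submersion. We first prove the following claim.

\smallskip
\emph{Let $x\in O$, $y=Tx$, and $p\in\HH$. If $y+p\in C$ and $y$ is a
local minimizer of $h-\scal{\cdot}{p}$ on $M$, then $T(y+p)=y$.}
\smallskip

For $t\in[0,1]$ and $y'\in M$, put
\[
z_t=(1-t)x+t(y+p)\quad\text{and}\quad
\delta_t(y')=h(y')-h(y)-\scal{y'-y}{z_t-y}.
\]
Then $\delta_0=\Delta_x$ on $M$, and $\delta_1\geq0$ near $y$. The map
$u\mapsto T(x+u)$ is a diffeomorphism from a neighborhood of $0$ in
$(\ker A(x))^\perp$ onto a neighborhood of $y$ in $M$, and the
eigenvalues of $A(x)$ on $(\ker A(x))^\perp$ lie in $\left]0,1\right[$.
So Proposition~\ref{p:Delta}\ref{p:Di} provides $c>0$ such that
$\delta_0(y')\geq c\|y'-y\|^2$ near $y$. Since $\delta_t$ is affine in
$t$,
\begin{equation}
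\label{e:growth}
\delta_t(y')\geq(1-t)c\|y'-y\|^2\quad
\text{for $t\in[0,1]$ and $y'\in M$ near $y$.}
\end{equation}
Moreover, $0\leq\delta_1(T(x+u))=-\scal{A(x)u}{z_1-x}+o(\|u\|)$, so that
$z_1-x\in\ker A(x)$.

Let $Z=T^{-1}(y)$. By the constant rank theorem and
Proposition~\ref{p:fiber}, $Z\cap W$ is open in $x+\ker A(x)$. Hence
$\tau=\sup\{t\in[0,1]\mid[x,z_t]\subset Z\cap W\}$ is positive, and
$z_\tau\in Z$ by continuity. For $z\in Z\cap W$, consider the filter
generated by the images under $T$ of the neighborhoods of $z$. In
constant rank coordinates $T$ is a linear projection, so this filter is
a locally constant function of $z\in Z\cap W$. Thus, for $t<\tau$, it is
the same at $z_t$ as at $x$, and $T$ maps a neighborhood of $z_t$ into
$M$. For such $t$ we have $\delta_t=\Delta_{z_t}$ on $M$, and
\eqref{e:growth} together with Proposition~\ref{p:Delta}\ref{p:Di} gives
\[
(\forall u\in\HH)\quad
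\scal{u}{A(z_t)u}\geq\big(1+2(1-t)c\big)\|A(z_t)u\|^2.
\]
Consequently $\|A(z_t)\|\leq1/(1+2(1-t)c)$. As $A$ is continuous, this
bound persists at $t=\tau$. If $\tau<1$, then $z_\tau\in U$, and
$\rank A(z_\tau)=r$ by Proposition~\ref{p:fiber}. So $z_\tau$ belongs to
the relatively open set $Z\cap W$, which contradicts the definition of
$\tau$. Hence $\tau=1$ and the claim is proved.

We now verify \eqref{e:goal}. Put $y_0=Tx_0$ and let $x_1\in C$ satisfy
$Tx_1=y_0$. Choose $\rho>0$ with $B(x_0;3\rho)\subset O$ and
$B(x_1;\rho)\subset C$. The set $K=T(B(x_0;\rho))$ is a compact
neighborhood of $y_0$ in $M$, and it is contained in $B(y_0;\rho)$.
Since $1$ is not an eigenvalue of $A(x_0)$,
Proposition~\ref{p:Delta}\ref{p:Dii}--\ref{p:Diii} shows that
$\Delta_{x_1}>0$ on $K\smallsetminus\{y_0\}$. In other words, $y_0$ is
the unique minimizer of $h-\scal{\cdot}{x_1-y_0}$ on $K$.

Given $z\in C$, set $p=z-Tz$, let $y$ minimize $h-\scal{\cdot}{p}$ on
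$K$, and write $y=Tx$ with $x\in B(x_0;\rho)$. As $z\to x_1$, we have
$p\to x_1-y_0$. Compactness, lower semicontinuity, and the uniqueness
just proved then force $y\to y_0$. So, when $z$ is close enough to
$x_1$, the point $y$ is interior to $K$ relative to $M$, and both $z$
and $z'=y+p$ lie in $B(x_1;\rho)$. The claim gives $Tz'=y=Tx$. The
vector $v=z-z'=Tz-y$ satisfies $T(z'+v)=Tz'+v$ and
$x+v\in B(x_0;3\rho)$. By
Proposition~\ref{p:Delta}\ref{p:Dii}--\ref{p:Diii}, applied at $z'$, we
get $A(x)v=v$. Since $x\in U$, it follows that $v=0$. Thus $Tz=Tx$, and
$\rank A(z)=r$ by Proposition~\ref{p:fiber}.

\ref{t:riii}$\Rightarrow$\ref{t:ri}: Equality holds in \eqref{e:BH}
whenever $Tx=Ty$ or $x-Tx=y-Ty$.
\end{proof}

On the whole space, a chord becomes a line, and a line splits off.

\begin{corollary}
\label{c:split}
Let $\HH$ be finite-dimensional and let $f\colon\HH\to\RR$ be a convex
$C^2$ function with a nonexpansive gradient. Put $A=\nabla^2f$ and
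\[
V_0=\bigcap_{x\in\HH}\ker A(x),\qquad
V_1=\bigcap_{x\in\HH}\ker(\Id-A(x)).
\]
Then there is a point $x\in\HH$ at which both $\ker A(x)=V_0$ and
$\ker(\Id-A(x))=V_1$.
\end{corollary}
\begin{proof}
The subspace $V=(V_0\oplus V_1)^\perp$ is invariant under every $A(x)$.
For $u_0\in V_0$ and $u_1\in V_1$ we have
$\nabla f(x+u_0+u_1)=\nabla f(x)+u_1$, and hence $A(x)=A(P_Vx)$.
Suppose that the conclusion fails. Then $V\neq\{0\}$ and $f|_V$
satisfies Theorem~\ref{t:rigid}\ref{t:rii}. So one of the monotone
operators $R=\nabla(f|_V)$ and $R=\Id-\nabla(f|_V)$ is constant on a
line $x_0+\RR e\subset V$. For every $x\in V$ and $t\in\RR$, we have
$\scal{x-x_0-te}{Rx-Rx_0}\geq0$. Thus $\scal{e}{Rx}$ does not depend on
$x\in V$. Differentiating, we obtain $e\in V_0\cup V_1$, which is
impossible since $0\neq e\in V$.
\end{proof}

To apply this to $\PP(\HH)$, we record an elementary supply of extreme
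points, valid in any dimension.

\begin{proposition}
\label{p:proj}
Let $K$ be a nonempty closed convex subset of $\HH$. Then $T=P_K-P_K0$
is an extreme point of $\PP(\HH)$.
\end{proposition}
\begin{proof}
Since $P_K$ is a proximity operator, $T\in\PP(\HH)$. Suppose that
$T\pm S\in\PP(\HH)$. By \eqref{e:better}, $S$ is constant on $K$ and
$Sx=S(P_Kx)$ for every $x\in\HH$. Hence $S$ is constant, and $S0=0$.
\end{proof}

\begin{corollary}
\label{c:extreme}
Let $\HH$ be finite-dimensional and let $T\in\PP(\HH)$ be continuously
differentiable. Then $T$ is an extreme point of $\PP(\HH)$ if and only
if it is the orthogonal projector onto a linear subspace.
\end{corollary}
\begin{proof}
Orthogonal projectors are extreme by Proposition~\ref{p:proj}. For the
converse, write $T=\nabla f$ and keep the notation of
Corollary~\ref{c:split} and its proof. If $V=\{0\}$, then $T=P_{V_1}$.
Otherwise there are $\eta>0$ and an open ball of $V$, not containing
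$0$, on which $\eta\Id\preceq A(x)|_V\preceq(1-\eta)\Id$. Take a nonzero
$C^\infty$ function $w\colon V\to\RR$ with compact support in this ball
and $\|\nabla^2w\|\leq\eta$. Then $T\pm\nabla(w\circ P_V)\in\PP(\HH)$,
so $T$ is not extreme.
\end{proof}

\begin{remark}
We add three observations on Corollary~\ref{c:split}.
\begin{itemize}
\item[(a)]
It contains a Liouville theorem for \eqref{e:eik}. Let
$g\in C^2(\RR^n)$ satisfy $\|\nabla^2g\|=1$ everywhere. For $f=(q+g)/2$
we get $V_0\oplus V_1\neq\{0\}$. Hence, in suitable orthonormal
coordinates,
\[
g(x)=\pm\tfrac12x_1^2+cx_1+k(x_2,\dots,x_n),\quad\text{where}\quad
c\in\RR,\quad k\in C^2,\quad\|\nabla^2k\|\leq1.
\]
Conversely, every such function solves \eqref{e:eik}.
\item[(b)]
In terms of Moreau's decomposition, it shows the following. If two
convex $C^2$ functions on $\RR^n$ add up to $q$ and each has a positive
definite Hessian somewhere, then their Hessians are positive definite at
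a common point.
\item[(c)]
It fails in $\ell^2$. Let $\theta\colon\RR\to\RR$ be a nonzero
$C^\infty$ function that vanishes near $0$ and satisfies
$0\leq\theta''\leq1/2$. The sum $f(x)=\sum_k\theta(x_k)$ is locally
finite and every Hessian of $f$ has a nontrivial kernel, yet
$V_0=V_1=\{0\}$.
\end{itemize}
\end{remark}

\section{A differentiable extreme proximity operator}
\label{sec:3}

We now show that Corollary~\ref{c:extreme} breaks down if the derivative
exists everywhere but is not required to be continuous. The construction
follows the scheme that grew out of Buczolich's solution of the Weil
gradient problem \cite{Buc}, in the form given by Mal\'y and Zelen\'y
\cite{MZ} and by Deville and Matheron \cite{DM}. One adds ever finer
oscillations, and chooses their directions by a strategy that forces
the derivatives to converge at every point. Those papers deal with first
derivatives. An oscillation in the direction $(1,s)$ moves a Hessian
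only along the rank one matrix with entries $1$, $s$, and $s^2$, so we
must control three entries with the single parameter $s$. This is done
by the next proposition, which rests on Doob's upcrossing argument in
its pathwise form (see \cite{SV}).

\begin{proposition}
\label{p:game}
There are functions $\mathsf s_k\colon[-1,1]^{k+1}\to[0,1/16]$,
$k\in\NN$, with the following property. Given a sequence
$(a_k)_{k\in\NN}$ in $[-1,1]$, put $s_k=\mathsf s_k(a_0,\dots,a_k)$ and
\[
X_k=\sum_{m<k}s_m(a_{m+1}-a_m),\qquad
Y_k=\sum_{m<k}s_m^2(a_{m+1}-a_m).
\]
Then $X_k\geq-1/8$ for all $k$. If $(X_k)$ and $(Y_k)$ are bounded, then
$(a_k)$, $(X_k)$, and $(Y_k)$ converge.
\end{proposition}
\begin{proof}
Enumerate the pairs of rational numbers $l_i<r_i$, and fix weights
$\varepsilon_i>0$ with sum $1/16$. Put $\sigma^i_{-1}=0$. For $k\geq0$,
let $\sigma^i_k=1$ if $a_k\leq l_i$, let $\sigma^i_k=0$ if
$a_k\geq r_i$, and let $\sigma^i_k=\sigma^i_{k-1}$ otherwise. Define
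$s_k=\sum_i\varepsilon_i\sigma^i_k$.

Fix $i$ and $j$. Suppose that $\sigma^i\sigma^j$ passes from $0$ to $1$
at time $m'$ and next returns to $0$ at time $m''$. Then
$a_{m'}<\min\{r_i,r_j\}\leq a_{m''}$. If $i=j$, we even have
$a_{m''}-a_{m'}\geq r_i-l_i$. Separating the runs completed by time $k$
from the unfinished one, if any, we can write
\[
\sum_{m<k}\sigma^i_m\sigma^j_m(a_{m+1}-a_m)=\alpha^{ij}_k+\beta^{ij}_k,
\]
where $(\alpha^{ij}_k)_k$ is nonnegative and nondecreasing and
$|\beta^{ij}_k|\leq2$. Thus
\[
X_k=\sum_i\varepsilon_i(\alpha^{ii}_k+\beta^{ii}_k)\geq-\frac18
\quad\text{and}\quad
Y_k=\sum_{i,j}\varepsilon_i\varepsilon_j(\alpha^{ij}_k+\beta^{ij}_k).
\]
Suppose that both sequences are bounded. Then each $\sigma^i$ completes
only finitely many runs, so it is eventually constant. Hence no $i$
satisfies $\liminf a_k<l_i<r_i<\limsup a_k$, and $(a_k)$ converges. It
follows that every $(\beta^{ij}_k)_k$ converges. In $X_k$ and $Y_k$, the
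sums of the $\beta$ terms therefore converge by dominated convergence,
while the sums of the $\alpha$ terms are nondecreasing and bounded.
\end{proof}

We shall also use the following developability result, which is due to
Kirchheim \cite{Kir} and was extended to Sobolev maps by Pakzad
\cite{Pak}.

\begin{proposition}
\label{p:dev}
\emph{\cite{Kir,Pak}}
Let $\Omega\subset\RR^2$ be an open disc and let $S\colon\Omega\to\RR^2$
be a Lipschitz map whose derivative is symmetric and singular almost
everywhere. Then, for every $x\in\Omega$, $S$ is constant on a
neighborhood of $x$ or on a chord of $\Omega$ through $x$.
\end{proposition}

\begin{theorem}
\label{t:plane}
There is an operator $T\in\PP(\RR^2)$, differentiable at every point,
with the following properties.
\begin{enumerate}
\item\label{t:pi}
For almost every $x\in\RR^2$, $0$ or $1$ is an eigenvalue of $DT(x)$.
\item\label{t:pii}
There is no line on which $T$ or $\Id-T$ is constant.
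\item\label{t:piii}
$T$ is a nonlinear extreme point of $\PP(\RR^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta_k=2^{-k-6}$, $\gamma_k=1/(4\sqrt{k+1})$,
$I=\left[0,1\right[^2$, and $g_0(x)=x_1x_2/2$. We construct by induction
$C^\infty$ functions $g_k$ such that $g_k-g_0$ is
$\mathbb Z^2$-periodic and vanishes near $0$, and
$\sup\|\nabla^2g_k\|<1$.

Given $g_k$, choose a partition $\mathcal Q_k$ of $\RR^2$ into congruent
half-open dyadic squares of side at most $1$, strictly finer than
$\mathcal Q_{k-1}$ if $k\geq1$, whose diameter $\rho_k$ is so small that
\begin{equation}
\label{e:osc}
\|x-y\|\leq\rho_k\quad\Rightarrow\quad
\|\nabla^2g_k(x)-\nabla^2g_k(y)\|\leq\eta_k.
\end{equation}
For $Q\in\mathcal Q_k$ with center $x_Q$, put
\[
\begin{pmatrix}a_Q&b_Q\\ b_Q&c_Q\end{pmatrix}=\nabla^2g_k(x_Q)
\quad\text{and}\quad d_Q=1-\sup_Q\|\nabla^2g_k\|>0.
\]
Let $Q_0\supset\dots\supset Q_k=Q$ be the squares of
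$\mathcal Q_0,\dots,\mathcal Q_k$ that contain $Q$, and set
$s_Q=\mathsf s_k(a_{Q_0},\dots,a_{Q_k})$ and $\xi_Q=(1,s_Q)$. Take
$C^\infty$ functions $\chi_Q\colon\RR^2\to[0,1]$, translates of one
another, such that $\chi_Q$ has compact support in the interior of $Q$
and $\int\chi_Q^2\geq\frac23|Q|$. For $\lambda>0$, define
\[
g_{k+1}(x)=g_k(x)-\frac{t_k(x)}{\lambda^2},\quad\text{where}\quad
t_k(x)=\gamma_k\sum_{Q\in\mathcal Q_k}d_Q\chi_Q(x)
\sin\big(\lambda\scal{x-x_Q}{\xi_Q}\big).
\]
The function $t_k$ is $\mathbb Z^2$-periodic. On each
$Q\in\mathcal Q_k$,
\begin{equation}
\label{e:step}
\nabla^2g_{k+1}=\nabla^2g_k+t_k\,\xi_Q\xi_Q^\top+E_k,\qquad
\|t_k\,\xi_Q\xi_Q^\top\|\leq2\gamma_kd_Q\leq d_Q/2,
\end{equation}
where $E_k=O(1/\lambda)$ uniformly on $\RR^2$. We fix $\lambda$ so large
that $\sup\|\nabla^2g_{k+1}\|<1$,
\begin{equation}
\label{e:small}
\sup\|E_k\|\leq\eta_k,\qquad
\sup\|\nabla g_{k+1}-\nabla g_k\|\leq\eta_k\rho_k,
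\end{equation}
and
\begin{equation}
\label{e:energy}
\int_I(\partial_1^2g_{k+1})^2-\int_I(\partial_1^2g_k)^2\geq
\frac{\gamma_k^2}{4}\sum_{Q\in\mathcal Q_k,\,Q\subset I}d_Q^2|Q|.
\end{equation}
The last requirement can be met because, by the Riemann-Lebesgue lemma,
the left-hand side tends to
$\frac12\gamma_k^2\sum_{Q\subset I}d_Q^2\int\chi_Q^2$ as
$\lambda\to+\infty$. This completes the induction.

By \eqref{e:small}, $\nabla g_k$ converges uniformly to the gradient $N$
of a $C^1$ function $g$. The operator $N$ is nonexpansive and $N0=0$.
Hence $T=(\Id+N)/2=\nabla(q+g)/2$ is monotone and nonexpansive, and it
belongs to $\PP(\RR^2)$. Since $N-\nabla g_0$ is bounded,
\begin{equation}
\label{e:half}
\|Nx\|\leq\tfrac12\|x\|+O(1).
\end{equation}

Let us show that $N$ is differentiable at an arbitrary point $x$. Let
$Q_k\in\mathcal Q_k$ contain $x$, and abbreviate $a_{Q_k}$ to $a_k$, and
similarly for $b$, $c$, and $s$. By \eqref{e:osc}, \eqref{e:step}, and
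\eqref{e:small}, the matrix
$\nabla^2g_{k+1}(x_{Q_{k+1}})-\nabla^2g_k(x_{Q_k})$ is within $2\eta_k$
of a multiple of $\xi_{Q_k}\xi_{Q_k}^\top$. Therefore
\[
|b_{k+1}-b_k-s_k(a_{k+1}-a_k)|\leq4\eta_k\quad\text{and}\quad
|c_{k+1}-c_k-s_k^2(a_{k+1}-a_k)|\leq4\eta_k.
\]
Now $\sum_k4\eta_k=1/8$, $b_0=1/2$, and all entries lie in $[-1,1]$. So
the sequences $(X_k)$ and $(Y_k)$ of Proposition~\ref{p:game} are
bounded. It follows that $(a_k)$, $(b_k)$, and $(c_k)$ converge, and
that $b_k\geq1/4$. In view of \eqref{e:osc},
\begin{equation}
\label{e:limit}
\nabla^2g_k(x)\to G(x)=\begin{pmatrix}a&b\\ b&c\end{pmatrix},
\quad\text{where}\quad b\geq\frac14\quad\text{and}\quad\|G(x)\|\leq1.
\end{equation}
Suppose that $\rho_{k+1}\leq\|u\|\leq\rho_k$, and write
$N=\nabla g_k+(\nabla g_{k+1}-\nabla g_k)+(N-\nabla g_{k+1})$. The first
term is controlled by \eqref{e:osc}. The second is
$(2\gamma_k+\eta_k)$-Lipschitz. The third is bounded by
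$\sum_{j>k}\eta_j\rho_j\leq\eta_k\|u\|$. Hence
\[
\|N(x+u)-Nx-\nabla^2g_k(x)u\|\leq(2\gamma_k+4\eta_k)\|u\|.
\]
Letting $u\to0$, we conclude that $DN(x)$ exists and equals $G(x)$.

\ref{t:pi}: By dominated convergence, the sum in \eqref{e:energy} tends
to $\int_I(1-\|G\|)^2$ as $k\to+\infty$. This limit must be zero, since
$\int_I(\partial_1^2g_k)^2\leq1$ and $\sum_k\gamma_k^2=+\infty$. By
periodicity, $\|2DT-\Id\|=\|G\|=1$ almost everywhere.

\ref{t:pii}: On such a line $N$ would be an isometry, contrary to
\eqref{e:half}.

\ref{t:piii}: A linear operator cannot satisfy both \ref{t:pi} and
\ref{t:pii}. Suppose that $T\pm S\in\PP(\RR^2)$ with $S\neq0$. Then $S$
is a nonconstant Lipschitz gradient. Wherever $DS(x)$ exists, it is
symmetric and $0\preceq DT(x)\pm DS(x)\preceq\Id$. Hence
\begin{equation}
\label{e:kernel}
\ker DT(x)\cup\ker(\Id-DT(x))\subset\ker DS(x).
\end{equation}
By \ref{t:pi}, $DS$ is singular almost everywhere.

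Let $F$ be the set of points that have no neighborhood on which $S$ is
constant. For $x\in F$, apply Proposition~\ref{p:dev} to larger and
larger discs centered at $x$ and pass to a limiting direction. This
gives a line $L_x$ through $x$ on which $S$ is constant. The set $S(F)$
is the whole range of $S$, because a fiber of $S$ that missed $F$ would
be both open and closed. In particular, $S$ takes different values at
two points $x'$ and $x''$ of $F$. The lines $L_{x'}$ and $L_{x''}$ are
disjoint, and every $L_x$ is disjoint from one of them. So all these
lines have the same direction $e=(e_1,e_2)\neq0$. The directional
derivative of $S$ along $e$ thus vanishes at every point, and $S$ is
invariant under translations along $e$.

The set where $DS$ exists and is nonzero has positive measure and is a
union of lines with direction $e$. On this set, $\ker DS=\RR e$. By
\ref{t:pi}, \eqref{e:kernel}, and Fubini's theorem, there is a line
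$L=z+\RR e$ such that $G(x)e=\epsilon(x)e$, with
$\epsilon(x)\in\{-1,1\}$, for almost every $x\in L$. With the notation
of \eqref{e:limit}, $b>0$ implies that $e_1e_2\neq0$. Moreover,
$be_1e_2=(\epsilon(x)-a)e_1^2$ and $|a|\leq1$. So $\epsilon(x)$ is the
sign $\epsilon$ of $e_1e_2$, which does not depend on $x$. Integrating
along $L$, we get $N(z+te)=Nz+\epsilon te$ for all $t\in\RR$. This
contradicts \eqref{e:half}.
\end{proof}

\begin{remark}
The example exists in every dimension but one.
\begin{itemize}
\item[(a)]
If $\dim\HH\geq2$, identify $\RR^2$ with a subspace $V$ of $\HH$. Then
$TP_V$ is an extreme point of $\PP(\HH)$. Indeed, if
$TP_V\pm S\in\PP(\HH)$, then $S=SP_V$ by \eqref{e:better}. The monotone
operators $TP_V\pm S$ vanish on $V^\perp$, so they take their values in
$V$. Their restrictions to $V$ lie in $\PP(V)$, and hence $S=0$.
\item[(b)]
An extreme point of $\PP(\RR)$ satisfies $T'\in\{0,1\}$ almost
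everywhere, as one sees by taking $S'=\min\{T',1-T'\}$. If it is
differentiable everywhere, then $T=0$ or $T=\Id$, by Darboux's theorem
and the Denjoy-Clarkson property \cite{Cla}.
\end{itemize}
\end{remark}

\section{A smooth extreme proximity operator}
\label{sec:4}

In infinite dimension, even $C^\infty$ regularity does not restore
Corollary~\ref{c:extreme}. In fact, an operator can be extreme although
\eqref{e:BH} and \eqref{e:interval} are strict everywhere. The proof
combines Baire's theorem with the familiar link between proximity
operators and projectors onto epigraphs (see \cite{Book,BDNP}).

\begin{proposition}
\label{p:Gdelta}
Let $\HH$ be separable, and give $\PP(\HH)$ the topology of pointwise
weak convergence. Then the set of extreme points of $\PP(\HH)$ is a
countable intersection of open subsets of $\PP(\HH)$.
\end{proposition}
\begin{proof}
This holds for every metrizable compact convex set
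\cite[Proposition~1.3]{Phe}. The set $\PP(\HH)$ is metrizable because
its members are nonexpansive and fix $0$, and $\HH$ is separable. To
prove compactness, take a net $(\nabla f_\alpha)$ in $\PP(\HH)$ with
$f_\alpha(0)=0$. Then $0\leq f_\alpha\leq q$ and
$\|\nabla f_\alpha(x)\|\leq\|x\|$. By Tychonoff's theorem, along a
subnet, $f_\alpha\to f$ pointwise and $\nabla f_\alpha\to T$ pointwise
weakly. The functions $f$ and $q-f$ are convex, $f$ is continuous since
$0\leq f\leq q$, and $Tx\in\partial f(x)$ for every $x$. By
Theorem~\ref{t:BC}, $T=\nabla f\in\PP(\HH)$.
\end{proof}

\begin{theorem}
\label{t:smooth}
Let $\HH$ be separable and infinite-dimensional. Then $\PP(\HH)$ has
extreme points $T$ of class $C^\infty$ such that
\begin{equation}
\label{e:strict}
(\forall x\in\HH)(\forall u\in\HH\smallsetminus\{0\})\quad
\scal{u}{DT(x)u}>0\quad\text{and}\quad\|DT(x)\|<1.
\end{equation}
These operators are nonlinear, they satisfy \eqref{e:BH} strictly
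whenever $x\neq y$, and they are dense in $\PP(\HH)$ for pointwise norm
convergence.
\end{theorem}
\begin{proof}
Fix an orthonormal basis, let $\HH_m$ be the span of its first $m$
vectors, and put $P_m=P_{\HH_m}$. Let $\mathcal E$ be the Fr\'echet
space of $C^\infty$ maps from $\HH$ to $\HH$ whose derivatives of all
orders $k\geq0$ are bounded on bounded sets, with the topology of
uniform convergence of each derivative on bounded sets. Let
$\mathcal D$ be the set of $C^\infty$ operators $T\in\PP(\HH)$ such that
$T=P_mTP_m$ for some $m$, and let $\mathcal X$ be the closure of
$\mathcal D$ in $\mathcal E$. Then $\mathcal X$ is a completely
metrizable subset of $\PP(\HH)$. Any $T\in\mathcal D$ can be
approximated by $(1-2\eta)T+\eta P_m$, with $m$ as large as we wish and
$\eta>0$ small. Hence, for every $j\geq1$, the operators
$T\in\mathcal D$ that satisfy
\begin{equation}
\label{e:inner}
T=P_mTP_m\quad\text{and}\quad
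\eta P_m\preceq DT\preceq(1-\eta)P_m\quad
\text{for some $m\geq j$ and $\eta>0$}
\end{equation}
are dense in $\mathcal X$. They all belong to the open set
$\mathcal U_j$ of those $T\in\mathcal X$ for which
\[
\sup_{\|x\|\leq j}\|DT(x)\|<1\quad\text{and}\quad
\inf\big\{\scal{u}{DT(x)u}\mid\|x\|\leq j,\ \|u\|\leq1,\
\|P_ju\|\geq1/j\big\}>0.
\]
So $\mathcal U_j$ is open and dense in $\mathcal X$, and every member of
$\bigcap_j\mathcal U_j$ satisfies \eqref{e:strict}.

Write the set of extreme points of $\PP(\HH)$ as
$\bigcap_j\mathcal O_j$, as in Proposition~\ref{p:Gdelta}. Each
$\mathcal O_j\cap\mathcal X$ is open in $\mathcal X$. To show that it is
dense, fix $T\in\mathcal D$ satisfying \eqref{e:inner}, a radius $R>0$,
and an order $k$. The restriction $T|_{\HH_m}$ is a $C^\infty$
diffeomorphism of $\HH_m$ and is the gradient of a strongly convex
function $f$. So $h=f^*-q$ is a finite $C^\infty$ function on $\HH_m$,
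it is convex by Theorem~\ref{t:BC}, and
$T|_{\HH_m}=(\Id+\nabla h)^{-1}$. Identify $\HH_{m+1}$ with
$\HH_m\times\RR$ and, for $\varepsilon>0$, put
\[
K_\varepsilon=\big\{(y,s)\in\HH_m\times\RR\mid
s\geq\varepsilon h(y)+1/\varepsilon\big\}\quad\text{and}\quad
T_\varepsilon=P_{K_\varepsilon}-P_{K_\varepsilon}0.
\]
Then $T_\varepsilon=P_{m+1}T_\varepsilon P_{m+1}$, and
$T_\varepsilon\in\mathcal O_j$ by Proposition~\ref{p:proj}. The vector
$(\varepsilon\nabla h(y),-1)$ is an outer normal to $K_\varepsilon$ at
the boundary point above $y$. Hence
$P_{K_\varepsilon}(x,t)=(y,\varepsilon h(y)+1/\varepsilon)$ whenever
\begin{equation}
\label{e:ift}
x=y+\big(1-\varepsilon t+\varepsilon^2h(y)\big)\nabla h(y)
\quad\text{and}\quad 1-\varepsilon t+\varepsilon^2h(y)>0.
\end{equation}
For $\varepsilon=0$, the equation in \eqref{e:ift} has the unique
solution $y=Tx$, and its derivative $\Id+\nabla^2h(y)$ with respect to
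$y$ is invertible. By the implicit function theorem and compactness,
\eqref{e:ift} has a solution that depends smoothly on
$(\varepsilon,x,t)$ for $|\varepsilon|$ small and $\|(x,t)\|<R+2$.
Therefore, for small $\varepsilon>0$, $T_\varepsilon$ is $C^\infty$ on a
neighborhood of $B(0;R+1)$, and $T_\varepsilon\to T$ in the $C^k$ norm
on that ball as $\varepsilon\downarrow0$.

Fix a small $\varepsilon>0$. Convolve $T_\varepsilon$ in the variables
of $\HH_{m+1}$ with a smooth probability density supported in
$B(0;\delta)$, and subtract the value at $0$. The resulting operator
belongs to $\mathcal D$. As $\delta\downarrow0$, it converges to
$T_\varepsilon$ uniformly on $\HH$, so it eventually lies in
$\mathcal O_j$. It also converges to $T_\varepsilon$ in the $C^k$ norm
on $B(0;R)$. Thus $\mathcal O_j\cap\mathcal X$ is dense in
$\mathcal X$.

By Baire's theorem, $\bigcap_j(\mathcal O_j\cap\mathcal U_j)$ is dense
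in $\mathcal X$. Its members are $C^\infty$ extreme points that satisfy
\eqref{e:strict}. Furthermore, $\mathcal D$ is dense in $\PP(\HH)$ for
pointwise norm convergence, since $P_mTP_m\to T$ pointwise for every
$T\in\PP(\HH)$ and $P_mTP_m$ can be mollified as above. This proves
existence and density.

Finally, let $T$ be a $C^\infty$ extreme point satisfying
\eqref{e:strict}. If $T$ were linear, then $(1\pm\delta)T\in\PP(\HH)$
for small $\delta>0$, which is impossible since $T\neq0$. Now let
$u=x-y\neq0$ and $\bar A=\int_0^1DT(y+tu)\,dt$. Then $\bar A\succeq0$,
$\|\bar A\|<1$, and $\scal{u}{\bar Au}>0$. Hence
\[
\|Tx-Ty\|^2=\|\bar Au\|^2\leq\|\bar A\|\scal{u}{\bar Au}
<\scal{u}{\bar Au}=\scal{x-y}{Tx-Ty}.\qedhere
\]
\end{proof}

\begin{remark}
The function $g$ in the proof of Theorem~\ref{t:plane} is twice
differentiable everywhere, but it satisfies \eqref{e:eik} only almost
everywhere; for instance, $\|\nabla^2g(0)\|=1/2$. We do not know whether
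a twice differentiable function on $\RR^n$ that satisfies \eqref{e:eik}
at every point must have Hessians with a common eigenvector for the
eigenvalue $1$ or $-1$.
\end{remark}

\end{document}
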